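# Worst-Case Heavy-Traffic Delay of Distributed Computing Networks for Every Service DAG

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dependencies of a service directed acyclic graph (DAG) cost a computing network no throughput. We determine how much delay they can force. We consider independent Poisson arrivals at a fraction $1-\epsilon$ of a feasible rate vector, controllers that know the statistics, and the limit $\epsilon\to0$ for a fixed network. Let $P$ be the precedence order of the $N$ tasks of a request that use fully loaded resources, and let $h(P)$ be the largest $h$ such that $P$ contains $h$ disjoint chains of $h$ tasks. For every $P$, the optimal mean delay in the worst network without fading is $h(P)/\epsilon$ service times, up to a factor $N^{o(1)}$. If each fully loaded resource is dedicated to one position of $P$, then $h(P)$ is replaced by a second explicit parameter $\kappa(P)$, and the bounds match up to polylogarithmic factors. Both upper bounds hold for each commodity, are independent of the network size, and allow arbitrary interference. Fading links add one further term, which is necessary. For $D$ parallel branches of $D$ tasks on dedicated resources, the worst-case coefficient of $1/\epsilon$ is $D^{1/2+o(1)}$. It rises to $D^{1+o(1)}$ if the branches synchronize after every step or if resources are shared among positions.

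## 1 Introduction

Edge inference, sensor fusion, and data analytics serve each request by a workflow whose dependencies form a DAG. The functions run on different nodes, their data cross wired or wireless links, and a function at a merge point waits for all inputs of its request. Li et al. [1] characterized the capacity region of such networks and showed that this waiting costs no throughput. Their guarantee for the physical network is rate stability, which gives no bound on delay.

We ask how much delay the dependency graph forces when the network runs at a fraction $1-\epsilon$ of capacity and is controlled optimally. A single queue has delay of order $1/\epsilon$. The question is which property of the DAG determines the coefficient of $1/\epsilon$.

Adding one queueing delay per task along a critical path suggests the depth of the DAG. This can be much too large, because postponing a request smooths the load on many resources at once. Parallel branches give the controller further freedom, since each can be postponed separately, and merges take that freedom away. In addition, the branches of a request arrive together, so their workloads are correlated. Existing analyses treat routes without branching, fixed service disciplines, or particular fork-join topologies, and do not resolve these competing effects.

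We reduce the control problem to a static choice of buffers, which we construct by ridge regression. We then show, by counting and by a Fourier construction, that in the worst network no policy does substantially better. All results concern independent Poisson arrivals, known statistics, and $\epsilon\to0$ with the network fixed. Only tasks on fully loaded resources are counted. Our contributions are the following.

- For every DAG, we determine the worst-case optimal delay over networks without fading, up to a factor $N^{o(1)}$. It is governed by the largest square array of disjoint chains in the DAG (Theorem 1).
- For every DAG, we determine the same quantity up to polylogarithmic factors when resources are dedicated to positions of the DAG. The answer quantifies the delay cost of merge points (Theorem 2).
- We give one policy that attains both upper bounds under arbitrary interference and i.i.d. link states. The coefficient then includes the number of fading links on a dependency chain, and this term cannot be removed (Theorem 3 and Proposition 1).

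## 2 Related Work

*Throughput-optimal control.* Virtual queue methods achieve the capacity region for generalized flows [2], service chains [3], and service DAGs [1]. Flexible fork-join networks are treated in [4]. These results concern stability. We use the model and linear program (LP) of [1], which build on the valid mappings of [5].

*Delay scaling.* Product-form networks [6] and policies that emulate them [7] give per-flow delay proportional to the number of hops divided by $\epsilon$. For single-hop switched networks, [8] obtains the optimal queue-size scaling for a class that includes input-queued switches, and [9] proves worst-case optimal bounds on queue peaks. We take limits in the same order as [8].

*Fork-join systems.* Delay under first-come-first-served scheduling is analyzed in [10], [11]. Özkan and Ward [12] find asymptotically optimal controls for specific fork-join networks. Table 1 compares these results with ours.

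*Methods.* The buffer designs use ridge regression [13]. The physical policy issues service permits, as in [14], and its analysis uses the concatenation argument of network calculus [15]. The lower bounds follow the workload viewpoint of Harrison [16]. One construction isolates Fourier coefficients by summing over subgroups, as in the decoding of matching vector codes [17]. The other combines chaining with the container method [18], used in several stages as in [19]. Mutually incomparable subsets of a poset are studied in [20].

**Table 1. Comparison with closely related work.**

| Reference | Service structure | Guarantee |
|---|---|---|
| [1] | any DAG | rate stability |
| [6], [7] | chain | delay linear in hops |
| [8], [9] | single hop | optimal queue scaling |
| [10], [11] | fork-join | delay of a fixed discipline |
| [12] | specific fork-join networks | asymptotic optimality |
| **This paper** | **any DAG** | **nearly tight worst-case heavy-traffic delay** |

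We know of no earlier bounds that match, over all policies, for every dependency graph.

## 3 System Model

Logarithms are base two, and $C$ denotes absolute constants that may change between occurrences.

### 3.1 Network and Service DAG Model

Time is slotted. A *resource* $r$ is a computation node or a directed link, with capacity $\mu_r$ per slot. The vector $\sigma(t)$ of ON/OFF link states is i.i.d. over slots. After observing it, the controller selects an activation vector $s\in\mathcal A(\sigma(t))$. This set encodes the interference constraints and activates only ON links.

A commodity $c$ consists of a service DAG and its network endpoints. Each function has a workload and a set of qualified nodes, and each dependency carries a given number of packets. A function can start only after all inputs of the same request have arrived. An *admissible policy* chooses placements, routes, activations, and service orders from current and past observations. It may idle.

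A *valid mapping* $k$ places each function on a qualified node and each dependency on a path. Under $k$, a request consists of *tasks*: one for each function, and one for each link on the path of each dependency. Task $i$ uses resource $r(k,i)$. Precedence is a partial order $\prec$ on the tasks. A *chain* is a totally ordered subset, whose elements need not be consecutive. An *up-set* is a subset that contains all successors of its elements.

### 3.2 Operating Points

Fix rates $f_k>0$ for finitely many valid mappings, and a probability vector $\alpha_\sigma$ on $\mathcal A(\sigma)$ for each state $\sigma$. Let $\bar c_r=\mu_r$ for a node, and let $\bar c_r=\mathbb E\sum_s\alpha_{\sigma,s}\mu_rs_r$ for a link. Let $a_{k,i}$ be the workload of task $i$ divided by $\bar c_{r(k,i)}$. Unused resources are ignored.

**Definition 1 (Operating point).** The pair $(f,\alpha)$ is an operating point for the rates $(\lambda_c)$ if the mappings of each commodity $c$ have total rate $\lambda_c$ and
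$$\rho_r=\sum_{(k,i):\,r(k,i)=r}f_ka_{k,i}\le1\quad\text{for all }r.$$
Resource $r$ is a *bottleneck* if $\rho_r=1$.

Operating points are the feasible solutions of the LP that characterizes capacity in [1, Theorem 1]. Put $o_r(\sigma)=\sum_s\alpha_{\sigma,s}\mu_rs_r/\bar c_r$ for a link and $o_r=1$ for a node. A link is *fading* if $o_r(\sigma(t))$ has positive variance. We assume that some bottleneck exists and use the following parameters.

- $P_k$ is the set of tasks of mapping $k$ that use bottlenecks, ordered by $\prec$, and $N=\max_k|P_k|$.
- $D_{\rm f}$ is the largest number of tasks on fading links in a chain of any $P_k$.
- $\tau$ is the largest of the numbers $\sum_{i:\,r(k,i)=r}a_{k,i}$ and $\operatorname{Var}o_r$, over mappings $k$ and bottlenecks $r$. Without fading, it is the longest time for which one request occupies one bottleneck at its allocated rate.

### 3.3 Traffic Model

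**Assumption 1.** The numbers of arrivals are independent across commodities and slots, independent of the link states, and Poisson with means $(1-\epsilon)\lambda_c$. The network starts empty. The controller knows $\epsilon$, the link statistics, and the operating point.

Let $I_c(t)$ count the incomplete requests of commodity $c$ at the end of slot $t$. Following Little's law, define its mean delay by
$$T_c=\frac1{(1-\epsilon)\lambda_c}\limsup_{t\to\infty}\frac1t\sum_{u=1}^t\mathbb E I_c(u).$$
Define $\bar T$ in the same way from the total backlog $I(t)$ and the total arrival rate. Then $\bar T\le\max_cT_c$. Our upper bounds hold for every $T_c$, and our lower bounds hold for $\bar T$. Policies may depend on $\epsilon$.

## 4 Delay Characterization

Assumption 1 is in force throughout the rest of the paper.

### 4.1 Shared Resources

We first place no restriction on how mappings share resources.

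**Definition 2 (Chain index).** For a finite poset $P$, let $h(P)$ be the largest $h$ such that $P$ contains $h$ pairwise disjoint chains with $h$ elements each.

**Theorem 1 (Delay with shared resources).**

(a) For every network and operating point, with $h=\max_kh(P_k)$, there are admissible policies such that every commodity satisfies
$$\limsup_{\epsilon\to0}\epsilon T_c\le C\tau\,(h+D_{\rm f})\log^3(2N).$$

(b) Let $P$ be the reachability order of any DAG, and let $h=h(P)$. There is a network without fading or interference whose commodities all have this dependency graph, and an operating point with $\tau=1$ and every $P_k$ equal to $P$, such that all admissible policies satisfy
$$\liminf_{\epsilon\to0}\epsilon\bar T\ge h\cdot2^{-C\sqrt{\log(2h)}\,\log\log(4h)}.$$

The fading term in part (a) is also necessary.

**Proposition 1 (Fading links).** For every $D\ge1$, there are a network and an operating point with $\tau=1$ and $N=D_{\rm f}=D$ such that all admissible policies satisfy $\liminf_{\epsilon\to0}\epsilon\bar T\ge D/C$.

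### 4.2 Dedicated Resources

The next definition covers deployments in which each function has its own pool of servers and links are not bottlenecks.

**Definition 3 (Dedicated operating point).** An operating point is *dedicated with template $P$* if there is a map $\pi$ from the bottlenecks to the poset $P$ such that, for each $k$, the map $i\mapsto\pi(r(k,i))$ is injective and order-preserving on $P_k$.

**Definition 4 (Synchronization index).** A *separated family* is a collection of disjoint nonempty subsets of $P$, called blocks, such that elements of different blocks are incomparable. For $V\subseteq P$, let $\omega(V)$ be the maximum of $\sum_Q\sqrt{|Q|}$ over separated families with blocks $Q\subseteq V$. Set
$$\kappa(P)=\max_{\emptyset\ne V\subseteq P}\frac{|V|}{\omega(V)}.$$

**Theorem 2 (Delay with dedicated resources).**

(a) For every dedicated operating point with template $P$, there are admissible policies such that every commodity satisfies
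$$\limsup_{\epsilon\to0}\epsilon T_c\le C\tau\,(\kappa(P)+D_{\rm f})\log^5(2|P|).$$

(b) Let $P$ be the reachability order of any DAG. There is a network without fading or interference whose commodities all have this dependency graph, and a dedicated operating point with template $P$, $\tau=1$, and every $P_k$ equal to $P$, such that all admissible policies satisfy
$$\liminf_{\epsilon\to0}\epsilon\bar T\ge\frac{\kappa(P)}{C\log^{5/2}(2|P|)}.$$

Sections 5 and 6 establish the upper bounds, and Section 7 establishes the lower bounds.

### 4.3 Examples

Suppose that $P$ is partitioned into separated families, and that the blocks of family $q$ have size at most $n_q$. Family $q$ contains at most $\sqrt{n_q}\,\omega(V)$ elements of any $V$. Hence
$$\kappa(P)\le\sum_q\sqrt{n_q}.\tag{1}$$
Appendix A.3 shows that some partition attains (1) within a factor $3\log^2(2|P|)$.

**Table 2. The two indices, up to constant factors.**

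| Dependency structure | $h(P)$ | $\kappa(P)$ |
|---|---|---|
| $M$ parallel branches of $D$ tasks | $\min\{D,\sqrt{MD}\}$ | $\sqrt D$ |
| The same, with a barrier after every step | $\min\{D,\sqrt{MD}\}$ | $\min\{D,\sqrt{MD}\}$ |
| $D\times D$ grid with the product order | $D$ | $D$ |

The values of $h$ follow by cutting branches or rows into equal pieces, since $h(P)$ is at most the depth and at most $\sqrt{|P|}$. The upper bounds on $\kappa$ follow from (1), with branches, singletons, or all of $P$ as blocks.

For the lower bound on $\kappa$ in the first row, let $V$ be one branch. In the other rows, let $V=P$. With barriers, a separated family with two or more blocks lies in one layer, so $\omega(P)\le\max\{M,\sqrt{MD}\}$. In the grid, different blocks use different rows and different columns, so $\omega(P)\le D$ by the Cauchy–Schwarz inequality.

Thus, on dedicated resources, synchronizing $D$ branches of length $D$ raises the worst-case delay by a factor of about $\sqrt D$, although the workloads are unchanged. On shared resources, the larger delay can occur even without barriers.

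## 5 Buffer Designs for a Virtual System

This section states the static problem behind both upper bounds. Assign each request of commodity $c$ independently to mapping $k$ with probability $f_k/\lambda_c$. The cumulative arrivals $A_k(t)$ are then independent Poisson processes. Define vectors indexed by mappings:
$$S_k(t)=\frac{A_k(t)-(1-\epsilon)f_kt}{\sqrt{f_k}},\qquad b_r(k)=\sqrt{f_k}\sum_{i:\,r(k,i)=r}a_{k,i}.$$
In the virtual system of [1], all work is charged at arrival, and $\langle b_r,S(t)\rangle$ is the fluctuation of the work charged to $r$. Every bottleneck has Euclidean norm $|b_r|\le\sqrt\tau$.

The controller can cancel this fluctuation by postponing $f_k\langle u_{k,i},S\rangle$ tasks of class $(k,i)$, relative to a baseline. If consecutive tasks use different vectors $u_{k,i}$, a buffer is needed between them.

**Definition 5 (Buffer design).** A design at level $\eta\in(0,\tau]$ with cost $\Gamma$ is a family of vectors $u_{k,i}$, $i\in P_k$, with two properties. First, for every bottleneck $r$, the residual satisfies
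$$z_r=b_r-\sum_{(k,i):\,r(k,i)=r}f_ka_{k,i}u_{k,i},\qquad|z_r|\le2\sqrt\eta.\tag{2}$$
Second, for every chain $i_1\prec\dots\prec i_l$ of every $P_k$,
$$|u_{k,i_1}|+\sum_{j=1}^{l-1}|u_{k,i_{j+1}}-u_{k,i_j}|+|u_{k,i_l}|\le\frac{\Gamma\tau}{\sqrt\eta}.\tag{3}$$

**Proposition 2 (Shared design).** Every operating point has, at every level, a design with cost $4\max_kh(P_k)$.

A poset with chain index $h$ consists of at most $h(h+1)$ tasks and a remainder of depth at most $h$. The design postpones whole requests to smooth the first part and buffers the remaining tasks individually.

**Proposition 3 (Dedicated design).** Every dedicated operating point with template $P$ has, at every level, a design with cost $24\kappa(P)\log^2(2|P|)$.

Here each block of a partition as in (1) has its own regression. Blocks from different families may interleave, so the regressions are composed in an order that lets a chain pay for each family at most twice. Appendix A proves both propositions.

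## 6 Dynamic Control of the Physical Network

### 6.1 Service Allocation

Suppose that designs with cost $\Gamma\ge1$ exist at all levels. We split the fluctuations by time scale and use a different level for each scale.

Put $\ell=\log(2N\Gamma)$ and $J=\lceil\log N\rceil$. Let $H_0$ be the least multiple of $4^J$ that is at least $C_0\tau\ell^3/\epsilon^2$, where $C_0$ is a large absolute constant. Put $H_j=4^{-j}H_0$.

Let $S'_r(t)=\sum_{u=1}^t(1-o_r(\sigma(u)))$ be the channel fluctuation. The controller extends $S$ and $S'$ to negative times by independent simulated increments. Let $Y_j(t)$ be the average of $S(t),\dots,S(t-H_j+1)$, and let $Y'(t)$ be the corresponding average of $S'$ with window $H_0$. Define
$$X_j=Y_{j+1}-Y_j\quad(j<J),\qquad X_J=S-Y_J,\qquad X'=S'-Y'.$$
Then $S=Y_0+\sum_{j\le J}X_j$.

For $j<J$, let $u^j$ be a design at level $\eta_j=4^{-j}\tau$, with residuals $z^j_r$. Let $u^J_{k,i}=b_{r(k,i)}$, which has zero residual. For a task on a bottleneck $r$, set
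$$\begin{aligned}\beta_{k,i}(t)&=\sum_{j\le J}\langle u^j_{k,i},X_j(t)\rangle+X'_r(t),\\ \psi_r(t)&=\langle b_r,Y_0(t)\rangle+\sum_{j<J}\langle z^j_r,X_j(t)\rangle+Y'_r(t),\\ R_{k,i}(t)&=A_k(t)+f_k\big[\epsilon t-\beta_{k,i}(t)-\psi_r(t)\big].\end{aligned}\tag{4}$$
For a task on any other resource $r$, set $R_{k,i}(t)=(f_k/\rho_r)(t-S'_r(t))$. Substituting (2) shows that, for every resource,
$$\sum_{(k,i):\,r(k,i)=r}a_{k,i}R_{k,i}(t)=t-S'_r(t)=\sum_{u=1}^to_r(\sigma(u)).\tag{5}$$
The allocations $R_{k,i}$ therefore divide the capacity of each resource exactly.

**Algorithm 1.** In each slot $t$:

1. **Mapping.** Assign the new requests to mappings as in Section 5.
2. **Link activation.** If this is the $n$th occurrence of the current state $\sigma$, choose the activation $s$ whose number of uses in that state is furthest below $n\alpha_{\sigma,s}$.
3. **Permits.** Bring the number of permits issued to class $(k,i)$ up to $\lfloor\max_{0\le u\le t}R_{k,i}(u)-R_{k,i}(0)\rfloor$.
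4. **Physical scheduling.** Each resource serves its permits nonpreemptively in order of issue. A permit consumes the workload of one task of its class. When it starts, it takes the oldest eligible task of that class. If there is none, its service is wasted.

### 6.2 Physical Network Delay

**Theorem 3 (Delay of Algorithm 1).** If designs with cost $\Gamma\ge1$ exist at all levels, then every commodity satisfies
$$\limsup_{\epsilon\to0}\epsilon T_c\le C\tau\,(\Gamma+D_{\rm f})\log^3(2N\Gamma).$$

Permits do not depend on the physical queues. The requests of each mapping therefore pass through an acyclic system, even if they revisit resources, and their backlog is bounded by a maximum over chains. Condition (3) controls the terms $\beta_{k,i}$ in this maximum, and the slack $\epsilon$ absorbs the slowly varying terms $\psi_r$. Appendix B contains the proof.

Theorems 1(a) and 2(a) follow from Theorem 3 and Propositions 2 and 3, since $h\le N$ and, in the dedicated case, $N,\kappa(P)\le|P|$.

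## 7 Lower Bounds for All Policies

### 7.1 Test Vectors

Consider a network without interference, at an operating point that activates all ON links. Let $\mathcal R$ be a set of bottlenecks such that the tasks a request must perform on $\mathcal R$ do not depend on the policy. For $w>0$, let $\Theta_w$ consist of the vectors $\theta\in[-1,1]^{\mathcal R}$, extended by zero, such that
$$\Big|\sum_{i\in U}a_{k,i}\theta_{r(k,i)}\Big|\le w\quad\text{for every $k$ and every up-set $U$ of $P_k$.}$$
The net input of $r$ in a slot is its arriving normalized workload minus $o_r$. Let $Z\in\mathbb R^{\mathcal R}$ be a centered Gaussian vector with the covariance of the net input at $\epsilon=0$.

**Lemma 1 (Test vector bound).** If $\mathbb E\max_{\theta\in\Theta_w}\langle\theta,Z\rangle\ge\gamma|\mathcal R|$ with $\gamma>0$, then all admissible policies satisfy
$$\liminf_{\epsilon\to0}\epsilon\bar T\ge\frac{\gamma^2|\mathcal R|}{16\,w\sum_c\lambda_c}.$$

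The reason is that one incomplete request stores at most $w$ units of work in direction $\theta$. Many requests must therefore wait if the input fluctuates strongly in such directions.

### 7.2 Signed Networks

Both constructions use the following network. Fix a DAG with order $P$, a set $V$ of its functions, and a set $\mathcal X$ of $|V|$ positions. For $j=1,\dots,K$, fix signs $\chi_j:\mathcal X\to\{\pm1\}$ and a bijection from $V$ to $\mathcal X$.

Each position $x$ has two nodes $(x,+)$ and $(x,-)$ of unit capacity. There are $2K$ commodities $(j,\varsigma)$, with $\varsigma=\pm1$, each of rate $1/K$. Each is a copy of the DAG with unit workloads. In commodity $(j,\varsigma)$, the function sent to $x$ by bijection $j$ is qualified only on node $(x,\varsigma\chi_j(x))$. Each function outside $V$ has its own node of capacity two. All endpoints lie at one further node, and all pairs of nodes are joined by fast links that are always ON and do not interfere.

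With direct routes, the bottlenecks are exactly the nodes that host functions. Hence $P_k=P$ and $\tau=1$. Let $\mathcal R$ consist of the nodes $(x,\pm)$, and use test vectors $\theta_{(x,\pm)}=\pm y_x$. Then
$$\langle\theta,Z\rangle=\sqrt2\sum_xy_x\zeta_x,\qquad\zeta_x=\frac1{\sqrt K}\sum_{j=1}^K\chi_j(x)g_j,\tag{6}$$
where the $g_j$ are independent standard Gaussians. We have $\theta\in\Theta_w$ if $|y_x|\le1$ for all $x$ and
$$\Big|\sum_{x\in U}\chi_j(x)y_x\Big|\le w\tag{7}$$
for every $j$ and every image $U$ of an up-set of $V$ under bijection $j$.

For Theorem 1(b), we choose the bijections so that the sums in (7) nearly cancel along long chains. For Theorem 2(b), all bijections are the identity, and we use the following estimate.

**Lemma 2 (Random sums over up-sets).** Let $\emptyset\ne V\subseteq P$, and let $(y_x)_{x\in V}$ be independent uniform signs. With probability at least $1-1/(16|P|)$, every up-set $U$ of $V$ satisfies
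$$\Big|\sum_{x\in U}y_x\Big|\le C\,\omega(V)\log^{5/2}(2|P|).$$

Appendix C proves both lemmas and all three lower bounds.

## 8 Conclusion

For Poisson traffic with known statistics and no fading, the worst-case heavy-traffic delay of a service DAG is determined by its chain index, up to a factor $N^{o(1)}$. With dedicated resources, it is determined by its synchronization index, up to polylogarithmic factors. Merges, which leave the capacity region unchanged, can therefore raise the optimal delay by a polynomial factor.

A particular network may allow less delay than these worst-case values. We do not bound the delay of the policy in [1], which needs no statistics. It also remains open whether the gap in Theorem 1 can be made polylogarithmic.

## Appendix A: Buffer Designs

### A.1 Ridge Contractions

Let $e_k$ be the unit vector of mapping $k$. For a matrix $B$ whose columns are indexed by mappings, define its *ridge contraction* $L=\eta(B^{\top}B+\eta I)^{-1}$.

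**Lemma 3.** We have $\|L\|\le1$, $|Lb|\le\sqrt\eta/2$ for every row $b$ of $B$, and $|(I-L)e_k|\le|Be_k|/(2\sqrt\eta)$.

*Proof.* The first claim is immediate. The singular values of $LB^\top$ have the form $\eta s/(s^2+\eta)\le\sqrt\eta/2$. This gives the second claim. It also gives the third, because $I-L=LB^\top B/\eta$. ∎

### A.2 Proof of Proposition 2

Let $h=\max_kh(P_k)$. In each $P_k$, choose a maximal collection of disjoint chains with $h+1$ elements. There are at most $h$ of them. Call their tasks *core* tasks, and call the other tasks of $P_k$ *flat*. There are at most $h(h+1)$ core tasks, and by maximality a chain contains at most $h$ flat tasks.

Split $b_r=b_r^{\rm c}+b_r^{\rm f}$ according to core and flat tasks, and let $\rho_r^{\rm f}$ be the load of the flat tasks on $r$. Then $|b_r^{\rm f}|^2\le\tau\rho_r^{\rm f}$.

Let $L$ be the ridge contraction of the matrix with rows $b_r^{\rm c}$. The core workload of one request is at most $\tau$ on each resource and at most $\tau h(h+1)$ in total. Thus column $k$ has norm at most $\sqrt{f_k}\,\tau(h+1)$. Put $v_k=(I-L)e_k/\sqrt{f_k}$. Lemma 3 gives $|v_k|\le\tau(h+1)/(2\sqrt\eta)$.

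For a task on $r$, set $u_{k,i}=v_k+Lb_r^{\rm f}/\rho_r^{\rm f}$ if $i$ is flat and $\tau\rho_r^{\rm f}>\eta$. Otherwise set $u_{k,i}=v_k$.

The terms $v_k$ contribute $(I-L)b_r$ to the sum in (2). If $\tau\rho_r^{\rm f}>\eta$, the residual is therefore $Lb_r^{\rm c}$. Otherwise it is $Lb_r^{\rm c}+Lb_r^{\rm f}$, and $|b_r^{\rm f}|\le\sqrt\eta$. In both cases (2) holds.

Each added term $Lb_r^{\rm f}/\rho_r^{\rm f}$ has norm at most $\sqrt{\tau/\rho_r^{\rm f}}\le\tau/\sqrt\eta$. The left side of (3) is thus at most $2|v_k|+2h\tau/\sqrt\eta\le4h\tau/\sqrt\eta$. ∎

### A.3 Proof of Proposition 3

Write $\kappa=\kappa(P)$ and $\ell=\log(2|P|)$. The *hull* of a block $Q$ is
$$\hat Q=\{z\in P:x\preceq z\preceq y\text{ for some }x,y\in Q\}.$$
The hulls of a separated family again form a separated family.

*Partition.* Start from $V_1=P$. In round $q$, take a separated family that attains $\omega(V_q)\ge|V_q|/\kappa$. By optimality, its blocks satisfy
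$$\hat Q\cap V_q=Q.\tag{8}$$
For some power of two $n_q$, the blocks with $n_q/2<|Q|\le n_q$ contribute at least $\omega(V_q)/(2\ell)$. Call these the blocks of round $q$, and delete them to obtain $V_{q+1}$. They contain at least $\sqrt{n_q/2}\,|V_q|/(2\ell\kappa)$ elements. Continuing until nothing remains gives
$$\sum_q\sqrt{n_q}\le3\ell\kappa\sum_q\frac{|V_q|-|V_{q+1}|}{|V_q|}\le3\kappa\ell^2.\tag{9}$$

*Design.* For $x\in P$, let $\mathcal H(x)$ be the set of rounds having a block whose hull contains $x$. By (8), its least element is the round that deletes $x$. Call $q\in\mathcal H(x)$ a *record* if $n_q>n_{q'}$ for all $q'\in\mathcal H(x)$ with $q'<q$. Let $Q_1,\dots,Q_m$ be the corresponding blocks of the records, in increasing order of rounds. Then $x\in Q_1$.

Let $L_Q$ be the ridge contraction of the matrix with rows $b_r$, $\pi(r)\in Q$. Define
$$\Pi_x=L_{Q_m}\cdots L_{Q_1},\qquad u_{k,i}=\frac{(I-\Pi_x)e_k}{\sqrt{f_k}}\quad\text{for }x=\pi(r(k,i)).$$
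The residual at $r$ is $\Pi_{\pi(r)}b_r$. Its norm is at most $|L_{Q_1}b_r|\le\sqrt\eta/2$, which proves (2).

*Cost.* A request uses at most $|Q|$ resources with labels in $Q$. Lemma 3 therefore gives $|(I-L_Q)e_k|\le\tau\sqrt{f_k|Q|}/(2\sqrt\eta)$. Telescoping the product gives
$$|(I-L_{Q_j}\cdots L_{Q_1})e_k|\le\frac{\tau\sqrt{f_k}}{2\sqrt\eta}\sum_{j'\le j}\sqrt{|Q_{j'}|}.\tag{10}$$

Take a chain of $P_k$ and consider its image in $P$. At each end, add a dummy element with $\mathcal H=\emptyset$ and $\Pi=I$. The chain meets at most one hull of each round, and it does so in an interval.

Let $x,x'$ be consecutive on the chain. If $\mathcal H(x)=\mathcal H(x')$, then $\Pi_x=\Pi_{x'}$. Otherwise, let $q$ maximize $n_q$ over the symmetric difference of these two sets. Whether a round is a record depends only on rounds of at least its size. Hence the records of size greater than $n_q$ are the same for $x$ and $x'$. They form a common left factor of $\Pi_x$ and $\Pi_{x'}$, with norm at most one.

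For each of $x$ and $x'$, the other records have sizes that are distinct powers of two, at most $n_q$. Their square roots sum to at most $4\sqrt{n_q}$. Applying (10) twice gives
$$|(\Pi_x-\Pi_{x'})e_k|/\sqrt{f_k}\le4\tau\sqrt{n_q/\eta}.$$
Each round lies in at most two of the symmetric differences. By (9), condition (3) holds with $\Gamma=24\kappa\ell^2$. ∎

## Appendix B: Proof of Theorem 3

In this appendix, constants in $O(\cdot)$ may depend on the network, the operating point, and the designs, but not on $\epsilon$ or on time.

### B.1 Tracking the Allocations

Write $\hat S=(S,S')$. For a fixed $\delta>0$, put
$$\Omega(t)=\sup_{s\le t}\big(|\hat S(t)-\hat S(s)|-\delta(t-s)\big),\qquad\Xi(t)=1+\max_{0\le l<H_0}\Omega(t-l).$$
The increments of $\hat S$ are i.i.d. and centered, with exponential moments bounded uniformly in $\epsilon$. By Chernoff's bound, $\Omega(t)$ has an exponential tail, uniformly in $\epsilon$.

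Each $R_{k,i}(t)$ equals $f_kt/\rho_{r(k,i)}$ plus a linear function of $\hat S(t)$ and its moving averages. The coefficients do not depend on $\epsilon$. Hence, for some $K_0$ independent of $\epsilon$ and $\delta$, and all $0\le s\le t$,
$$\Big|R_{k,i}(t)-R_{k,i}(s)-\frac{f_k(t-s)}{\rho_{r(k,i)}}\Big|\le K_0\delta(t-s)+K_0\Xi(t).$$
The same holds for $R_{k,0}(t)=A_k(t)+\epsilon f_kt$, with rate $f_k$. For a sufficiently small fixed $\delta$, this has two consequences.

1. Each $R_{k,i}(t)$ is within $O(\Xi(t))$ of its running maximum.
2. If $i\notin P_k$ and $i'\in P_k\cup\{0\}$, then
$$R_{k,i}(t)-R_{k,i}(s)\ge R_{k,i'}(t)-R_{k,i'}(s)-O(\Xi(t)).\tag{11}$$

In Step 2 of the algorithm, the deficits of the activations stay above $-1$ and sum to zero after each choice, so they are bounded. The normalized capacity offered to $r$ up to slot $t$ thus differs from (5) by $O(1)$. By the first consequence, the permit work issued to $r$ in any interval $(s,t]$ exceeds the capacity offered in that interval by at most $O(\Xi(t))$. The unfinished permit work at time $t$ is therefore $O(\Xi(t))$. The number $G_{k,i}(t)$ of permits completed by the end of slot $t$ satisfies
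$$G_{k,i}(t)=R_{k,i}(t)-R_{k,i}(0)+O(\Xi(t)).\tag{12}$$

### B.2 Backlog Along a Chain

Fix $k$ and omit it from task subscripts. Let $F_i(t)$ count the tasks of class $i$ finished by the end of slot $t$. Let $F_i^-(t)$ be the minimum of $F_{i'}(t)$ over the immediate predecessors $i'$ of $i$, or $A_k(t)$ if there are none. Every class serves requests in arrival order, so the first $F_i^-(s)$ requests have become eligible for task $i$ by slot $s+1$.

Let $s+1\le t$ be the last slot in which a wasted permit of class $i$ starts, and take $s=0$ if there is none. When the last wasted permit starts, at least $F_i^-(s)$ tasks are finished. All later permits started by slot $t$ are used, and only $O(1)$ permits finish in one slot. Thus
$$F_i(t)\ge F_i^-(s)+G_i(t)-G_i(s)-O(1).$$

The backlog of mapping $k$ is $I_k(t)=A_k(t)-\min_iF_i(t)$. Iterating the last inequality and using (12) gives a chain $i_1\prec\dots\prec i_l$ and times $0\le t_0\le\dots\le t_l=t$ such that
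$$I_k(t)\le A_k(t)-A_k(t_0)-\sum_{n=1}^l\big[R_{i_n}(t_n)-R_{i_n}(t_{n-1})\big]+O\Big(\max_{t_0\le u\le t}\Xi(u)\Big).$$
By (11), we may replace each task outside $P_k$ by the preceding bottleneck task on the chain. If there is none, we use the following one, or $R_{k,0}$ if the chain has no bottleneck task. After merging equal neighbors, the chain lies in $P_k$.

Let $d(u)$ be the maximum of $(\psi_r(u)-\psi_r(u-1))^+$ over the bottlenecks used by $k$. Substituting (4), with $\beta_{i_0}=\beta_{i_{l+1}}=0$, gives
$$\frac{I_k(t)}{f_k}\le\sum_{n=0}^l(\beta_{i_n}-\beta_{i_{n+1}})(t_n)+\sum_{u=t_0+1}^td(u)-\epsilon(t-t_0)+O\Big(\max_{t_0\le u\le t}\Xi(u)\Big).\tag{13}$$
If the chain has no bottleneck task, the first sum is zero.

Let $M(u)$ be the maximum of the following quantities:

- $|\langle v,X_j(u)\rangle|/(|v|\sqrt{H_j})$, for $j\le J$ and nonzero $v$ of the form $u^j_i$ or $u^j_i-u^j_{i'}$ with $i,i'\in P_k$;
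- $|X'_r(u)|/\sqrt{\tau H_0}$, for the bottlenecks $r$ used by $k$.

Empty maxima are zero. By (3) and $|b_r|\le\sqrt\tau$, the first sum in (13) is at most $\max_{t_0\le u\le t}M(u)$ times
$$\sum_{j<J}\Gamma\tau\sqrt{H_j/\eta_j}+2N\sqrt{\tau H_J}+2D_{\rm f}\sqrt{\tau H_0}\ \le\ B:=3\ell(\Gamma+D_{\rm f})\sqrt{\tau H_0}.$$
Dividing the slack into three parts yields
$$\frac{I_k(t)}{f_k}\le\sup_{u\le t}\Big[BM(u)-\frac{\epsilon(t-u)}3\Big]+\sup_{s\le t}\sum_{u=s+1}^t\Big[d(u)-\frac\epsilon3\Big]+\sup_{u\le t}\Big[O(\Xi(u))-\frac{\epsilon(t-u)}3\Big].\tag{14}$$

### B.3 Expected Backlog

Fix $p=3\ell$. Let $W$ be one of the finitely many scalar projections of $\hat S$ used below, with step variance at most $\nu^2>0$. Doob's inequality and convergence of moments in the central limit theorem give
$$\Big\|\max_{m\le n}|W(m)-W(0)|\Big\|_p\le C\nu\sqrt{pn}\tag{15}$$
for all large $n$. We take $\epsilon$ small enough that (15) applies to every $n\ge H_J$.

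*First term.* Let $M_q$ be the maximum of $M(u)$ over $qH_0\le t-u<(q+1)H_0$. Cover this range by $4^j$ intervals of length $H_j$. On each, $|\langle v,X_j\rangle|$ is at most the oscillation of $\langle v,S\rangle$ over $2H_j$ slots. The same holds for $X'$, with $j=0$. Thus $M_q$ is bounded by a maximum of $(2N)^C$ variables, each of $L^p$ norm at most $C\sqrt p$. It follows that $\|M_q\|_p\le C\sqrt\ell$.

Put $q_0=\lceil(\Gamma+N)^2\rceil$. Using $(x-y)^+\le x^3/y^2$, the expectation of the first term in (14) is at most
$$B\,\mathbb E\max_{q<q_0}M_q+\sum_{q\ge q_0}\frac{9B^3\,\mathbb EM_q^3}{(\epsilon qH_0)^2}\le CB\sqrt\ell\,\Big(q_0^{1/p}+\frac{B^2\ell}{q_0\epsilon^2H_0^2}\Big)\le CB\sqrt\ell.$$
This is at most $C\tau(\Gamma+D_{\rm f})\ell^3/\epsilon$.

*Second term.* The increment of $Y_j$ in slot $u$ is $(S(u)-S(u-H_j))/H_j$, and similarly for $Y'$. By (2), (15), and $\eta_j/H_j=\tau/H_0$,
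$$\|d(u)\|_p\le CN^{1/p}(J+1)\sqrt{p\tau/H_0}\le\epsilon/6$$
when $C_0$ is large. The variable $d(u)$ depends only on slots $u-H_0+1,\dots,u$. It is therefore i.i.d. along each residue class modulo $H_0$.

Kingman's bound [21] states that a random walk with i.i.d. steps $\xi$ of negative mean has expected supremum at most $\operatorname{Var}\xi/(2|\mathbb E\xi|)$. Each residue class thus contributes at most $\epsilon/12$. The second term has expectation at most $\epsilon H_0/12\le C\tau\ell^3/\epsilon$.

*Third term.* The exponential tail of $\Omega$ and a union bound show that this term exceeds $x$ with probability $O(H_0\epsilon^{-1}e^{-x/K_1})$, where $K_1$ is independent of $\epsilon$. Its expectation is $O(\log(1/\epsilon))$.

All three estimates are uniform in $t$. Multiplying by $f_k$ and summing over the mappings of commodity $c$ proves Theorem 3. ∎

## Appendix C: Lower Bounds

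### C.1 Proof of Lemma 1

Let $n=|\mathcal R|$ and $\Phi(z)=\max_{\theta\in\Theta_w}\langle\theta,z\rangle$. Let $\bar I$ be the limit superior of the time averages of $\mathbb EI(t)$. We may assume that it is finite.

Let $W_r(t)$ be the normalized work on $r$ still required by the requests that have arrived, including tasks that are not yet eligible. For one request, the unfinished fraction of a task is nondecreasing along $\prec$. The vector of these fractions is therefore a convex combination of indicators of up-sets. Hence $|\langle\theta,W(t)\rangle|\le wI(t)$ for every $\theta\in\Theta_w$.

Let $Z_H$ be the centered net input over $(t,t+H]$, and let $y\ge0$ be the vector of capacity that does not reduce $W$ in this interval. Then
$$Z_H=W(t+H)-W(t)+\epsilon H\mathbf 1-y.$$
This identity gives
$$\Phi(Z_H)\le wI(t+H)+wI(t)+\epsilon Hn+\|y\|_1,$$
$$\mathbb E\|y\|_1=\epsilon Hn+\mathbb E\|W(t+H)\|_1-\mathbb E\|W(t)\|_1.$$

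Average over $0\le t<T$. The last difference telescopes to at most $T^{-1}\sum_{t=T}^{T+H-1}\mathbb E\|W(t)\|_1$. This tends to zero along a subsequence, since otherwise $\bar I=\infty$. Therefore
$$\mathbb E\Phi(Z_H)\le2w\bar I+2\epsilon Hn.$$

Take $H=\lceil(\gamma/(4\epsilon))^2\rceil$. The function $\Phi$ is Lipschitz and positively homogeneous, and $Z_H/\sqrt H$ converges in distribution to $Z$ with bounded second moments. Thus $\mathbb E\Phi(Z_H)\ge(1-o(1))\gamma n\sqrt H$. We obtain $\liminf\epsilon\bar I\ge\gamma^2n/(16w)$, and dividing by the total arrival rate proves the lemma. ∎

### C.2 Proof of Theorem 1(b)

Put $b=\lfloor\sqrt{\log h}\rfloor$ and $m=2^{b^2}\le h$. Let $V$ be the union of $m$ disjoint chains of $P$ with $m$ elements each.

*Construction.* Let $\mathcal X=\{\pm1\}^{2b^2}$, so $|\mathcal X|=m^2$. Split the coordinates into $b$ groups of size $2b$. Index the sign patterns by the sets $A$ of coordinates that contain exactly $b$ coordinates from each group, and put $\chi_A(x)=\prod_{i\in A}x_i$. There are $K=\binom{2b}{b}^b$ such sets.

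For a given $A$, fixing the coordinates outside $A$ partitions $\mathcal X$ into $m$ subcubes of size $m$. A point in one subcube is a string of $b$ digits, one per group, each with $2^b$ possible values. Order each subcube lexicographically. The bijection for $A$ sends the $m$ chains of $V$ to these $m$ subcubes, preserving order. An up-set then meets each subcube in a final segment.

*Cancellation.* Let $Q$ be a subset of one of these subcubes, obtained by fixing all but the last $j$ digits. For another index set $A'$, the sum $\sum_{x\in Q}\chi_A(x)\chi_{A'}(x)$ vanishes unless $A'$ contains all free coordinates of $Q$. In that case it equals $\pm2^{bj}$.

Since $A$ and $A'$ have the same size in each group, this containment means that they agree in the last $j$ groups. A fraction $\binom{2b}{b}^{-j}$ of the sets $A'$ do so. By (6) and $\binom{2b}b\ge4^b/(2b+1)$,
$$\operatorname{Var}\sum_{x\in Q}\chi_A(x)\zeta_x=4^{bj}\binom{2b}b^{-j}\le(2b+1)^b.$$
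A final segment is a disjoint union of at most $(b+1)2^b$ such sets $Q$. Its sum is therefore a centered Gaussian with standard deviation at most
$$v=(b+1)2^b(2b+1)^{b/2}.$$

*Test vector.* There are $m^2$ positions and at most $Km^2\le m^4$ nonempty final segments. For $L_0=C\sqrt{\log(2m)}$, the following event thus has probability at least $11/12$: all $|\zeta_x|$ are at most $L_0$, and all segment sums have absolute value at most $L_0v$.

On this event put $y=\zeta/L_0$, and otherwise put $y=0$. Then (7) holds with $w=mv$. Since $\mathbb E\zeta_x^4=3$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,y_x\zeta_x\ge\frac{1-\sqrt{3/12}}{L_0}=\frac1{2L_0}.$$
Lemma 1 applies with $|\mathcal R|=2m^2$, total rate two, and $\gamma=1/(3L_0)$. It gives
$$\liminf_{\epsilon\to0}\epsilon\bar T\ge\frac m{144L_0^2v}.$$
Finally, $m\ge h\,2^{-2\sqrt{\log h}}$ and $\log(144L_0^2v)\le C\sqrt{\log(2h)}\log\log(4h)$. ∎

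### C.3 Proof of Lemma 2

Write $n=|V|$, $\omega=\omega(V)\ge\sqrt n$, and $\ell=\log(2|P|)$. In this proof, an element counts as lying above and below itself.

**Lemma 4 (Sparse subsets).** Let $E\subseteq V$ and $1\le d\le2n$. If every element of $E$ has at most $d$ elements of $E$ above it, then $|E|\le C\omega\ell\sqrt d$. The same holds with "below" in place of "above".

*Proof.* At most half of the elements have more than $2d$ elements below them. Delete these to obtain $E'$. For some power of two $q$, at least $|E'|/\log(2d)$ elements of $E'$ have between $q$ and $2q-1$ elements of $E'$ above them.

Mark each element of $E'$ independently with probability $1/(2q)$. Each of the elements just counted has exactly one marked element above it with probability at least $1/(2e)$. For a marked $z$, let $Q_z$ consist of the elements of $E'$ above which $z$ is the only marked element.

If $x\in Q_z$, $x'\in Q_{z'}$, and $x\preceq x'$, then $z'$ lies above $x$, so $z=z'$. The nonempty sets $Q_z$ therefore form a separated family. Each has at most $2d$ elements. Hence
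$$\omega\ge\frac{\mathbb E\sum_z|Q_z|}{\sqrt{2d}}\ge\frac{|E|}{4e\sqrt{2d}\,\log(2d)}.$$
Reversing the order proves the second statement. ∎

We now encode each up-set $U$ in stages, without reference to the signs. Put $j^*=\lceil\log n\rceil$, $d_j=2^{j^*-j}$, and $E_0=V$. Stage $j=1,\dots,j^*$ starts with $E=E_{j-1}$ and applies the following rules for as long as possible.

- If some $x\in E\cap U$ has more than $d_j$ elements of $E$ above it, write down $(x,+,j)$ and delete those elements. All of them lie in $U$.
- If some $x\in E\setminus U$ has more than $d_j$ elements of $E$ below it, write down $(x,-,j)$ and delete those elements. None of them lies in $U$.

Let $E_j$ be the set that remains. Applying Lemma 4 to $E_j\cap U$ and $E_j\setminus U$ gives $|E_j|\le C\omega\ell\sqrt{d_j}$. This also holds for $j=0$.

Stage $j$ writes at most $|E_{j-1}|/d_j$ entries. Summing a geometric series, stages $1,\dots,j$ together write at most $q_j=C\omega\ell/\sqrt{d_j}$ entries, and $q_j\ge1$. The list of these entries determines
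$$U_j=U\cap(E_{j-1}\setminus E_j).$$
As $U$ varies, there are therefore at most $2^{C\ell q_j}$ possible sets $U_j$, each of size at most $C\omega\ell\sqrt{d_j}$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/(16|P|)$, all these sets satisfy
$$\Big|\sum_{x\in U_j}y_x\Big|\le C\big(\omega\ell\sqrt{d_j}\cdot\ell q_j\big)^{1/2}\le C\omega\ell^{3/2}.$$
The set $U$ is the disjoint union of $U_1,\dots,U_{j^*}$ and $U\cap E_{j^*}$. The last set has at most $C\omega\ell$ elements, and $j^*\le\ell$. Adding the bounds proves Lemma 2. ∎

### C.4 Proof of Theorem 2(b)

Choose $V$ with $|V|/\omega(V)=\kappa(P)$. Use the signed network with $\mathcal X=V$ and identity bijections. Its operating point is dedicated with template $P$. Let $(\chi_j(x))$ consist of $|V|$ columns of a Sylvester–Hadamard matrix of order $K\le2|P|$.

The columns are orthogonal, so the $\zeta_x$ are independent standard Gaussians. For each $j$, the variables $\chi_j(x)\operatorname{sign}\zeta_x$ are thus independent uniform signs. By Lemma 2 and a union bound over $j$, the vector $y=\operatorname{sign}\zeta$ satisfies (7) with $w=C\omega(V)\log^{5/2}(2|P|)$, with probability at least $7/8$. Replace $y$ by zero on the exceptional event. Then
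$$\mathbb E\,y_x\zeta_x\ge\sqrt{2/\pi}-\sqrt{1/8}>0.4.$$
Lemma 1 applies with $|\mathcal R|=2|V|$ and $\gamma=1/4$. It gives $\liminf\epsilon\bar T\ge|V|/(256w)$, which is the claimed bound. ∎

### C.5 Proof of Proposition 1

Take a directed line of $D$ noninterfering links. Each has capacity two and is ON independently with probability $1/2$. A single commodity of rate one executes one function at the first node, which is fast, and sends one output packet to the last node. Then $\tau=1$ and $N=D_{\rm f}=D$.

Let $\mathcal R$ be the set of links. We have $Z_r=g_0-g_r$ with independent standard Gaussians. For $D\ge2$, put $\theta_{2j-1}=-\theta_{2j}=\operatorname{sign}(Z_{2j-1}-Z_{2j})$, and put zero on an unpaired link. For $D=1$, put $\theta_1=\operatorname{sign}Z_1$.

Every sum of $\theta$ over a final segment has absolute value at most one, so $\theta\in\Theta_1$. Moreover, $\mathbb E\langle\theta,Z\rangle\ge D/3$. Lemma 1 gives $\liminf\epsilon\bar T\ge D/144$. ∎
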